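# Optimal rate for Locally Differentially Private Linear Bandits with Returning Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of linear contextual bandits when users may return, and everything a user ever sends must be $\epsilon$-locally differentially private (LDP) with respect to her whole history. For dimension $d$, horizon $T$, $\epsilon\le1$ and at most $n$ users arriving in an arbitrary order, it is

$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt{nT},\ \frac{(dT)^{3/4}}{\sqrt\epsilon},\ \frac{d^2\sqrt T}{\epsilon}\Big\}\Big).$$

Square-root regret is therefore possible however often users return, with no assumption on eigenvalues or on the distribution of contexts. Returning users nevertheless make the problem harder by a power of $d$. In particular, the rate $(dT)^{3/4}/\sqrt\epsilon$ of Zheng et al. (2020), which can be improved when each user appears once, is the optimal rate here for all $d^3/\epsilon^2\le T\le d^5/\epsilon^2$.

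## 1 Introduction

A linear contextual bandit is played for $T$ rounds. In round $t$, a context determines a decision set $D_t\subset\mathbb R^d$. The learner picks $x_t\in D_t$ and obtains a reward $y_t$ with mean $\langle x_t,\theta^\star\rangle$, where $\theta^\star$ is unknown. Performance is measured by

$$Regret_T=\sum_{t=1}^T\Big[\max_{x\in D_t}\langle x,\theta^\star\rangle-\langle x_t,\theta^\star\rangle\Big].$$

Contexts and rewards are often sensitive. In the local model of privacy they stay on the user's device, and the server sees only randomized messages. Our starting point is the paper *Improved rate for Locally Differentially Private Linear Bandits* (Anonymous). It motivates the model by a medical app that adapts a treatment to each patient's weekly data. Its analysis, like most work on the problem, then assumes that the $T$ rounds belong to $T$ different people. A patient who reports every week needs a guarantee for all her reports together.

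Call a user's *record* the list of her decision sets, together with the reward that each action would give at each of her visits.

**Definition 1.1.** (User-level LDP; cf. Huang et al., 2023) An algorithm is user-level $(\epsilon,\delta)$-LDP if, for every arrival order, every user, any two records $r,r'$ of that user, any behavior of the other parties and every event $E$,

$$P[\text{transcript}\in E\mid r]\le e^\epsilon P[\text{transcript}\in E\mid r']+\delta .$$

Much is known when each user appears once. Zheng et al. (2020) obtained regret $\tilde O((dT)^{3/4}/\sqrt\epsilon)$. Anonymous reports $\tilde O(\sqrt d\,T^{3/4}/\epsilon)$ and, like Han et al. (2021), a $\sqrt T$ rate under an eigenvalue condition. Li et al. (2024) removed that condition at a cost exponential in $d$. Chen & Rakhlin (2025) proved $\tilde O(d^{3/2}\sqrt T/\epsilon)$ with an exponential-time algorithm. Chen et al. (2025) gave an efficient algorithm with regret $\tilde O(d^{5/2}\sqrt T/\epsilon)$ for i.i.d. contexts.

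If a user with $m$ visits divides her privacy budget among them, these $\sqrt T$ bounds grow by a factor $\sqrt m$. For a fixed population they become linear in $T$. Chowdhury & Zhou (2022) allow returning users in the shuffle and central models and obtain $\tilde O(T^{2/3})$. Huang et al. (2023) prove lower bounds for user-level LDP, but their algorithm needs a trusted server as well as diversity and margin conditions. This leaves the following question:

*What is the optimal regret when local privacy must hold over a user's lifetime?*

**Contributions.** We answer the question up to logarithmic factors, for all $d$, $n$, $T$ and $\epsilon\le 1$ simultaneously.

**Theorem 1.2.** *Let $d\ge3$, $T\ge2$, $1\le n\le T$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/d^2$. Put*

$$\mathcal R=\min\big\{T,\ d\sqrt{nT},\ (dT)^{3/4}/\sqrt\epsilon,\ d^2\sqrt T/\epsilon\big\}.$$

*In the setting of Section 2, the minimax expected regret of user-level $(\epsilon,\delta)$-LDP algorithms lies between $c\mathcal R$ and $C\mathcal R\log^5T$, for absolute constants $c,C>0$. The upper bound is attained with $\delta=0$.*

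Both of our algorithms use the fact that a frequent user also learns on her own device. What she needs to tell the server shrinks as she learns, and the squared norms of her messages have a sum that grows only polylogarithmically with her number of visits. The lower bound constructs a problem with $d$ parameters in which users gain from cooperating only after exchanging about $d^2$ bits.

## 2 Problem Setup

An instance consists of a parameter $\theta^\star$, a schedule $i_1,\dots,i_T\in[n]$, finite decision sets $D_1,\dots,D_T$, and a reward distribution with mean $\langle x,\theta^\star\rangle$ for each $t$ and $x\in D_t$. All of these are arbitrary but fixed in advance. Rewards are independent across rounds. By conditioning, this covers i.i.d. contexts and contexts whose distribution differs between users.

In round $t$, user $i_t$ sees $D_t$, her own past and the public transcript. She plays $x_t$, observes $y_t$ and appends a message to the transcript. The server's state is a function of the transcript. The schedule is not treated as private, and our algorithms need not know it in advance.

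**Assumption:** $\|\theta^\star\|\le1$, $\|x\|\le1$ for all $x\in D_t$, and $|y_t|\le1$.

We write $\|x\|_M^2=x^\top Mx$ and $\Lambda=40\log T$. Subgaussian variables are centered, so a $\sigma$-subgaussian variable exceeds $\sigma\sqrt\Lambda$ in absolute value with probability at most $2T^{-20}$. In the upper bounds we assume $T\ge\max\{d,2\}$, since they are otherwise trivial. Other notation is local to each section and its appendix.

## 3 User-level LDP SupLinUCB

Both algorithms communicate through randomized response with a privacy filter (Rogers et al., 2016; Feldman & Zrnic, 2021).

**The randomizer.** Each user keeps a private number $Z$, initially 1. To send a real number $p$, she checks that

- (i) $|p|\le1/2$, and
- (ii) both $Z(1+p)$ and $Z(1-p)$ lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$.

If either check fails, she replaces $p$ by 0. She then publishes a sign $B\in\{\pm1\}$ with mean $p$ and multiplies $Z$ by $1+Bp$.

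To *transmit* a vector or matrix $q$ *at gain* $a$, she sends the entries of $aq$ one at a time. The server divides the signs by $a$ and calls the result $\tilde q$. When no entry is replaced, $\tilde q-q$ has independent $(1/a)$-subgaussian entries.

Algorithm 1 uses the accuracy levels of SupLinUCB (Auer, 2002; Chu et al., 2011). At each level, the server publishes an ellipsoid with shape $A$ and center $\mu$. Messages are written in the coordinates of that ellipsoid, an idea used for one-visit users by Chen et al. (2025) and, in the central model, by Zhou (2026). The new ingredient is the message. A user who must explore at accuracy $w$ sends a matrix of trace $w$, spread over all the directions in which her data add to the server's knowledge. Spreading it makes its Frobenius norm, and hence its privacy cost, small.

---

**Algorithm 1** User-level LDP SupLinUCB

Set $L=\lceil\log_2T\rceil$, $\beta=2\sqrt\Lambda$, $a=\epsilon/(100\sqrt{d\Lambda^5})$ and $\gamma=a/(8C_1\sqrt{dT\Lambda})$, with $C_1$ from Lemma D.2. At each level $\ell\in[L]$, the server starts with $A=I$, $\mu=0$, and each user starts with $V=0$, $b=0$.

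**Local step.** Set $\mathcal D=D_t$. For $\ell=1,\dots,L$, with $w=2^{-\ell}$ and the variables of level $\ell$:

1. Let $\lambda\in[1,d+1]$ be the unique solution of $\lambda=1+\operatorname{tr}(V(V+\lambda A)^{-1})$. Put $M=V+\lambda A$ and $\hat\theta=M^{-1}(b+\lambda A\mu)$.
2. If $\beta\sqrt\lambda\|x\|_{M^{-1}}\le w$ for all $x\in\mathcal D$, delete each $x$ with $\langle x,\hat\theta\rangle<\max_{x'\in\mathcal D}\langle x',\hat\theta\rangle-2w$ and go to the next level.
3. Otherwise play the first $x$ that violates this inequality, and observe $y$. The round is *recorded* at level $\ell$. Update $V\leftarrow V+xx^\top$ and $b\leftarrow b+xy$. With $M'=M+xx^\top$, put
$$P=I-\lambda A^{1/2}M'^{-1}A^{1/2},\quad k=\operatorname{tr}P,\quad Q=\frac wkP,\quad q=\frac wkA^{1/2}M'^{-1}(b-V\mu),$$
and leave the loop.

If no level records the round, play the first remaining action. For every level, transmit $(Q,q)$ at gain $a$, using $(0,0)$ for levels that did not record the round.

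**Server step.** At each level, replace $\tilde Q$ by its symmetric part and set
$$A_{t+1}=A_t+\gamma A_t^{1/2}\tilde QA_t^{1/2},\qquad \mu_{t+1}=\mu_t+\gamma A_{t+1}^{-1}A_t^{1/2}\tilde q .$$

---

Since $\|\gamma\tilde Q\|\le\gamma d/a<1$, the matrices $A_t$ are always positive definite. Each level needs only matrix operations, one scalar root and a pass over $D_t$.

**Theorem 3.1.** *(Privacy guarantee) Any algorithm in which users send a fixed number of signs per visit through the randomizer, and nothing else, is user-level $(\epsilon,0)$-LDP.*

*Proof.* Fix a user's record and any coins she uses to choose actions. Each of her numbers $p$ is then a function of the preceding transcript. A transcript containing $N$ of her signs has probability $2^{-N}Z$ times a factor that does not involve her record or coins. Here $Z$ is her final value, which always lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Averaging over her coins and comparing two records gives a ratio of at most $e^\epsilon$. □

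For utility we study the *free run*, in which check (ii) is omitted. It is coupled to the real run by using the same coins.

**Lemma 3.2.** *Let $v=\epsilon^2/(64\Lambda)$. With probability at least $1-2T^{-19}$ the following holds: if every user has $\sum p^2\le v$ in the free run, then the two runs coincide.*

*Proof.* For each user, stop the martingale $\sum p(B-p)$ just before $\sum p^2$ would exceed $v$. Its increments are conditionally $|p|$-subgaussian. By the maximal inequality, it ever leaves $[-\epsilon/8,\epsilon/8]$ with probability at most $2e^{-\Lambda/2}$. Suppose this happens for no user. Since $0\le\log(1+Bp)-p(B-p)\le p^2$, we have $|\log Z|\le\epsilon/8+v$ throughout. Also $|\log(1\pm p)|\le2\sqrt v\le\epsilon/4$. Thus check (ii) never fails. □

The next lemma is the reason the number of visits does not matter. It bounds the cost of a message by a leverage score in the user's own data.

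**Lemma 3.3.** *Fix a level, and suppose $A_t\succeq I/2$ for all $t$. For every user, the sum of $w^2/k_t$ over her rounds recorded at that level is at most $E:=24d\Lambda^2$.*

*Proof.* Consider one such round, with $V$ already updated, so that $M'=V+\lambda A$. Let $s=\|x\|^2_{M'^{-1}}$. We have $k=\operatorname{tr}(VM'^{-1})=d-\lambda\operatorname{tr}(AM'^{-1})$. The facts $M'\succeq M$ and $V\succeq xx^\top$, the failed test in step 2 and the Sherman–Morrison formula give

$$k\ge\lambda-1,\qquad k\ge s\ge\frac{w^2}{2\beta^2\lambda}.\tag{1}$$

Put $\rho=w^2/(4\beta^2d)$ and $\tau=\|x\|^2_{(V+\rho I)^{-1}}$. Since $\lambda A\succeq\rho I$, we have $s\le\tau$. Since $xx^\top\preceq\tau(V+\rho I)$, we also have

$$s\le\tau(k+\rho\operatorname{tr}M'^{-1})\le\tau(k+2\rho d/\lambda)\le2\tau k .$$

Therefore

$$\frac{w^2}k\le\frac{2\beta^2\lambda s}k\le2\beta^2\Big(s+\frac sk\Big)\le24\Lambda\tau .$$

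By Lemma D.1(a), the user's values of $\tau$ sum to at most $d\log(1+T/(d\rho))\le d\log(1+64\Lambda T^3)\le d\Lambda$. □

The next two results are proved in Appendix A.

**Lemma 3.4.** *With probability $1-O(T^{-5})$, the following hold at every level of the free run.*

*(a) For all $t$, $A_t\succeq I/2$. At most $d\Lambda/(\gamma w)$ rounds are recorded.*

*(b) Every estimate in step 1 satisfies $\|\hat\theta-\theta^\star\|_M\le\beta\sqrt\lambda$.*

*(c) In every recorded round, $\|Q\|_F^2+\|q\|^2\le5\Lambda w^2/k$.*

**Theorem 3.5.** *(Utility guarantee) On every instance, Algorithm 1 satisfies*

$$\mathbb E[Regret_T]\le O\big(d^2\sqrt T\log^5T/\epsilon\big).$$

## 4 An online learner for shorter horizons

When $T\le d^5/\epsilon^2$, learning the shape of an ellipsoid is too expensive. Following Anonymous, the server instead runs a first-order online learner on noisy gradients. Each user departs from the server's estimate only as far as her own data require. We enforce this with an unsquared norm penalty, which also caps her gradient.

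The exploration rule combines the log-determinant barrier of Foster et al. (2020) with a quadratic bonus in the spirit of Xu & Zeevi (2020). We assume that the two convex programs below are solved exactly.

---

**Algorithm 2** User-level LDP gradient descent

Set $a=\epsilon/(16\Lambda^{3/2})$, $\gamma=a/(8\sqrt{dT\Lambda})$ and $\kappa=(\gamma dT\Lambda)^{-1/2}$. The server starts with $\mu_1=0$. Each user starts with $W=0$, $b=0$.

**Local step, at the user's $j$th visit.**

1. With $R=6\sqrt{j\Lambda}$, let $\hat\theta$ minimize $\frac12\|\theta\|_W^2-\langle b,\theta\rangle+R\|\theta-\mu_t\|$.
2. Let the distribution $p$ on $D_t$ maximize $\mathbb E_p\langle x,\hat\theta\rangle+\kappa j\log\det(I/T+W+\mathbb E_p xx^\top)$.
3. Play $x_t\sim p$. Update $W\leftarrow W+\mathbb E_pxx^\top$ and $b\leftarrow b+x_ty_t$.
4. Transmit $z_t=(b-W\hat\theta)/j$ at gain $a$.

**Server step.** Set $\mu_{t+1}=\mu_t+\gamma\tilde z_t$.

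---

The minimum in step 1 exists because $b$ lies in the range of $W$. Privacy follows from Theorem 3.1.

**Theorem 4.1.** *If $T\le d^5/\epsilon^2$, then on every instance Algorithm 2 satisfies*

$$\mathbb E[Regret_T]\le O\big((dT)^{3/4}\log^{3/2}T/\sqrt\epsilon\big).$$

The difficulty is that $z_t$ reuses old rewards, on which $\mu_t$ already depends, so the gradient errors are not martingale differences. Appendix B controls them through the variation of the path $\mu_t$, by a discrete form of the argument of Young (1936).

## 5 Lower bound

**Theorem 5.1.** *Under the conditions of Theorem 1.2, every user-level $(\epsilon,\delta)$-LDP algorithm has expected regret at least $c\mathcal R$ on some instance, even if it knows the schedule.*

We give the construction here and analyze it in Appendix C. Let $k=\lfloor(d-1)/2\rfloor$. There are $J\le k$ phases. Each phase has $N$ new users, and each user stays for $m=\lfloor T/(JN)\rfloor$ consecutive rounds. Leftover rounds go to the last user and have $D_t=\{0\}$.

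Draw $\zeta_0,b_1,\dots,b_J,g_1,\dots,g_J\sim N(0,I_k)$ and uniform signs $\sigma_1,\dots,\sigma_J$, all independently. Define

$$s_\ell=\frac{\zeta_{\ell-1}+\sigma_\ell b_\ell}{\sqrt2},\qquad\zeta_\ell=\frac{s_\ell+g_\ell}{\sqrt2},\qquad o_\ell=\frac{s_\ell-g_\ell}{\sqrt2}.$$

Put $O_\ell=\sum_{r\le\ell}o_r$ and $\psi=\zeta_0+\sum_{r\le J}\sigma_rb_r$. Since $\zeta_\ell+o_\ell=\zeta_{\ell-1}+\sigma_\ell b_\ell$, we have $\zeta_\ell=\psi-\sum_{r>\ell}\sigma_rb_r-O_\ell$.

The actions of phase $\ell$ are indexed by $u\in\{\pm1/\sqrt k\}^k$. For a small constant $c_1$ and a scale $\Delta$, and padding with zeros to dimension $d$, set

$$x_\ell(u)=c_1\Big(u,\ \Big(\frac{\langle u,b_r\rangle\mathbf 1\{r>\ell\}}{\sqrt k}\Big)_{r\le J},\ \frac{\langle u,O_\ell\rangle}{\sqrt{Jk}}\Big),\qquad\theta^\star=\frac\Delta{c_1}\big(\psi,\,-\sqrt k\,\sigma,\,-\sqrt{Jk}\big).$$

Rewards are signs with mean

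$$\langle x_\ell(u),\theta^\star\rangle=\Delta\langle u,\zeta_\ell\rangle.\tag{2}$$

Although $\theta^\star$ is fixed, each phase looks like a new $k$-dimensional bandit to someone without access to the past. Predicting $\zeta_\ell$ requires information about $\zeta_{\ell-1}+\sigma_\ell b_\ell$, and $b_\ell$ has just disappeared from the contexts. Earlier users cannot know $\sigma_\ell$, so at least half of what they publish about the two candidates is wasted on average. Useful information is therefore consumed in each phase, while each user can supply only $O(\epsilon^2)$ nats. Accounting of this kind also appears in memory lower bounds for optimization (Marsden et al., 2022).

*Proof of Theorem 1.2.* The lower bound is Theorem 5.1. For the upper bound, regret never exceeds $2T$. If each user runs LinUCB alone and sends nothing, a user with $m_i$ visits has expected regret $O(d\sqrt{m_i}\log T)$ (Abbasi-Yadkori et al., 2011), and $\sum_i\sqrt{m_i}\le\sqrt{nT}$. The third term of $\mathcal R$ is at most the fourth exactly when $T\le d^5/\epsilon^2$, where Theorem 4.1 applies. Theorem 3.5 gives the fourth term. □

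### 5.1 Comparisons with previous results

With no restriction on the number of users, Theorem 1.2 gives three regimes, up to logarithms.

| Horizon | Minimax regret |
|---|---|
| $T\le d^3/\epsilon^2$ | $T$ |
| $d^3/\epsilon^2\le T\le d^5/\epsilon^2$ | $(dT)^{3/4}/\sqrt\epsilon$ |
| $T\ge d^5/\epsilon^2$ | $d^2\sqrt T/\epsilon$ |

In the last regime, our lower bound exceeds the one-visit upper bound of Chen & Rakhlin (2025) by $\sqrt d$, up to logarithms. Mean estimation from i.i.d. data behaves differently: there, user-level and item-level local privacy give the same rates over a wide range of parameters (Kent et al., 2024; Zhao et al., 2024).

In our notation, the pure-LDP lower bound of Huang et al. (2023), proved for synchronous users, has order $\sqrt{dT}\min\{\sqrt n,1/\epsilon\}$. For long horizons and general schedules, the exact order is $d\sqrt T\min\{\sqrt n,d/\epsilon\}$. Thus, in the worst case, cooperation begins to help only at about $d^2/\epsilon^2$ users.

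The middle regime shows that the improvement from $d^{3/4}$ to $\sqrt d$ reported by Anonymous cannot extend to returning users. We do not rely on that bound; its event $\mathcal E_1$ bounds a $d$-dimensional Gaussian vector without the factor $\sqrt d$.

## 6 Conclusions

Local privacy over a user's lifetime is compatible with $\sqrt T$ regret for any schedule, and Theorem 1.2 gives its price up to logarithms. Several questions remain. Theorem 3.5 needs decision sets fixed in advance, so it does not cover a patient whose next context depends on her last treatment. Both algorithms need a schedule that does not react to rewards. The lower bound uses $2^{\Theta(d)}$ actions, and the rate for few actions may be smaller. We have not optimized constants or logarithms.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

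Anonymous. Improved rate for locally differentially private linear bandits. Manuscript under double-blind review.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

S. R. Chowdhury and X. Zhou. Shuffle private linear contextual bandits. arXiv:2202.05567, 2022.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. *FOCS*, 2021.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

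D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

Y. Han, Z. Liang, Y. Wang, and J. Zhang. Generalized linear bandits with local differential privacy. *NeurIPS*, 2021.

R. Huang, H. Zhang, L. Melis, M. Shen, M. Hajzinia, and J. Yang. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275, 2023.

A. Kent, T. Berrett, and Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.

J. Li, D. Simchi-Levi, and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

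R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.

P. Zhao, L. Shen, R. Fan, Q. Li, H. Wu, J. Wu, and Z. Liu. Learning with user-level local differential privacy. arXiv:2405.17079, 2024.

K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## A Proofs of section 3

*Proof of Lemma 3.4.* Fix a level $\ell$ of the free run. We take a union bound over levels at the end.

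**Step 1: the shape matrix.** In a recorded round, let $H=A^{-1/2}VA^{-1/2}$, with $V$ updated. Then $P=H(H+\lambda I)^{-1}$, so $0\preceq P\preceq I$ and $P\preceq H/\lambda$. With (1), which does not use the hypothesis of Lemma 3.3, this gives

$$\operatorname{tr}Q=w,\qquad\|Q\|_F^2\le\frac{w^2}k,\qquad\gamma A^{1/2}QA^{1/2}\preceq\frac{2\gamma\beta^2}wV\preceq T^2I.\tag{3}$$

The entries of $aQ$ are at most $aw\le1/2$ in absolute value, so they always pass check (i). Define

$$\bar A_t=I+\gamma\sum_{s<t}A_s^{1/2}Q_sA_s^{1/2},\qquad N_s=\tilde Q_s-Q_s .$$

The sequence $\bar A_t$ is nondecreasing, and $I\preceq\bar A_t\preceq2T^3I$. Apply Lemma D.2 with $M_s=\bar A_s$ to

$$f_s(v)=a\,v^\top A_s^{1/2}N_sA_s^{1/2}v\cdot\mathbf 1\{A_s\preceq2\bar A_s\}.$$

If the indicators equal 1 for all $s<t$, the lemma gives $|v^\top(A_t-\bar A_t)v|\le\frac18\|v\|^2_{\bar A_t}$ for every $v$. By induction,

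$$\tfrac12\bar A_t\preceq A_t\preceq2\bar A_t\quad\text{for all }t.\tag{4}$$

A recorded round therefore increases $\log\det\bar A_t$ by at least

$$\log\big(1+\gamma\operatorname{tr}(\bar A_t^{-1}A_t^{1/2}Q_tA_t^{1/2})\big)\ge\log(1+\gamma w/2)\ge\gamma w/4 .$$

The total increase is at most $d\log(2T^3)\le d\Lambda/4$. This proves (a).

**Step 2: independence.** Generate the run by drawing an independent reward table for each round and level, and an independent uniform variable for each published sign. A round recorded at a level reads that level's table. This does not change the law of the run.

Let $\mathcal G$ be generated by all tables and uniform variables of levels below $\ell$, together with the uniform variables for the *matrix* messages of level $\ell$. The lower levels are $\mathcal G$-measurable, and so is the set $\mathcal D$ that reaches level $\ell$. At level $\ell$, the test in step 2, the recorded action and $Q$ depend only on $\mathcal D$, $V$ and $A$.

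By induction on $t$, the recorded rounds, their actions and all values of $V,\lambda,k,Q,A,\bar A$ are $\mathcal G$-measurable. Given $\mathcal G$, the noises $\eta_t=y_t-\langle x_t,\theta^\star\rangle$ of the recorded rounds are thus independent and 1-subgaussian. For any $\mathcal G$-measurable matrix $F$ with $d$ rows, a coordinatewise bound gives

$$\|F\eta\|\le\sqrt\Lambda\|F\|_F\quad\text{with probability at least }1-2dT^{-20}.\tag{5}$$

**Step 3: reward noise.** Let $h_t=A_t^{1/2}(\theta^\star-\mu_t)$, and let $\xi=b-V\theta^\star$ be the user's noise sum. In a recorded round,

$$q_t=Q_th_t+e_t,\qquad e_t=\frac wkA^{1/2}M'^{-1}\xi=:F_t\eta .$$

Put $e_t=0$ in other rounds. Since $\lambda A\preceq M'$,

$$\|F_t\|_F^2=\frac{w^2}{k^2}\operatorname{tr}(VM'^{-1}AM'^{-1})\le\frac{w^2}{k\lambda}\le\frac{w^2}k .$$

Work on the $\mathcal G$-measurable event (4), and consider the matrix $\bar A_t^{-1/2}\sum_{s<t}A_s^{1/2}F_s$. Different users occupy disjoint columns. By Lemma 3.3 and Cauchy–Schwarz, the block of a user with $m_i$ visits has Frobenius norm at most $\sqrt2\sum_sw/\sqrt{k_s}\le\sqrt{2m_iE}$. The whole matrix therefore has Frobenius norm at most $\sqrt{2TE}$.

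Applying (5) three times per round gives

$$\|e_t\|\le\frac{w\sqrt\Lambda}{\sqrt{k_t}},\qquad\gamma\Big\|\sum_{s<t}A_s^{1/2}e_s\Big\|_{\bar A_t^{-1}}\le\gamma\sqrt{2TE\Lambda}\le\frac12,\qquad\|\xi\|_{M^{-1}}\le\sqrt{\Lambda\lambda}.\tag{6}$$

The last inequality concerns the variables in step 1 of the algorithm and uses $\operatorname{tr}(VM^{-1})=\lambda-1$.

**Step 4: the center.** Let $\nu_s=\tilde q_s-q_s$. The server's updates telescope to

$$A_t(\theta^\star-\mu_t)=\theta^\star+\gamma\sum_{s<t}A_s^{1/2}(N_sh_s-\nu_s)-\gamma\sum_{s<t}A_s^{1/2}e_s.\tag{7}$$

Apply Lemma D.2 to $f_s(v)=\frac a4\langle A_s^{1/2}v,N_sh_s-\nu_s\rangle$, set to zero unless $A_s\preceq2\bar A_s$, $\|h_s\|\le3$ and $a\|q_s\|\le1/2$. These conditions are determined before the signs of round $s$ are drawn.

We show by induction that $\|h_t\|\le3$. Suppose this holds for all $s<t$. By (3) and (6), the recorded rounds $s<t$ satisfy

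$$\|q_s\|\le(3+\sqrt\Lambda)w/\sqrt{k_s}\le\beta w/\sqrt{k_s}.\tag{8}$$

Since $a\beta\sqrt E\le1/2$, none of the forms $f_s$ with $s<t$ was set to zero. The middle term of (7) thus has $\bar A_t^{-1}$-norm at most $(4\gamma/a)C_1\sqrt{dT\Lambda}=1/2$. By (4), (6) and (7), $\|h_t\|\le\sqrt2(1+\frac12+\frac12)<3$.

Now (c) follows from (3) and (8). For (b), write $\hat\theta-\theta^\star=M^{-1}(\xi-\lambda A^{1/2}h_t)$. Its $M$-norm is at most $\sqrt{\Lambda\lambda}+3\sqrt\lambda\le\beta\sqrt\lambda$. □

*Proof of Theorem 3.5.* Work on the event of Lemma 3.4. By part (c) and Lemma 3.3, each user has

$$\sum p^2\le a^2L\cdot5\Lambda E\le120a^2d\Lambda^4\le\epsilon^2/(64\Lambda).$$

By Lemma 3.2, the real and free runs coincide except with probability $2T^{-19}$.

By part (b), whenever step 2 deletes actions, all estimates on $\mathcal D$ are accurate to within $w$. The best action therefore survives, and every survivor has gap at most $4w$. A round recorded at level $\ell$ has regret at most $8\cdot2^{-\ell}$, and an unrecorded round has regret at most $4/T$. By part (a),

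$$Regret_T\le8Ld\Lambda/\gamma+4=O(d^2\sqrt T\Lambda^5/\epsilon).$$

The failure events contribute $O(1)$ to the expectation. □

## B Proofs of section 4

*Proof of Theorem 4.1.* Consider the free run. In round $t$, let $W$ and $b$ denote the user's values after the update, and define

$$h_t=\theta^\star-\mu_t,\quad u_t=\theta^\star-\hat\theta,\quad e_t=\frac{b-W\theta^\star}j,\quad\pi_t=\frac{\|u_t\|_W^2}j .$$

Then $z_t=Wu_t/j+e_t$. Since $W\preceq jI$, we have $\|Wu_t/j\|\le\sqrt{\pi_t}$. Let $\nu_t$ be $\tilde z_t$ minus its conditional mean given everything before transmission.

**Step 1: the good event.** For each user, $b-W\theta^\star$ is a martingale with increments of norm at most 2. For an interval $I$ of rounds, her $s$th increment appears in $\sum_{t\in I}e_t$ with the deterministic coefficient

$$\sum_{j\ge s}\frac{\mathbf 1\{\text{her $j$th visit is in }I\}}j .$$

By Lemma D.1(c), the squares of these coefficients, over all users, sum to at most $4|I|$. We now apply Lemma D.1(b) and the scalar subgaussian bound. With probability $1-O(T^{-5})$, every user has $\|b-W\theta^\star\|\le2\sqrt{j\Lambda}$ after $j$ visits, and for all $I$ and $t_0$,

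$$\Big\|\sum_{t\in I}e_t\Big\|\le4\sqrt{|I|\Lambda},\quad\Big\|\sum_{t\in I}\nu_t\Big\|\le\frac{2\sqrt{d|I|\Lambda}}a,\quad\Big|\sum_{t\le t_0}\langle\nu_t,h_t\rangle\mathbf 1\{\|h_t\|\le2\}\Big|\le\frac{2\sqrt{T\Lambda}}a.\tag{9}$$

We work on this event.

**Step 2: one round.** Suppose $\|h_t\|\le2$, and put $g=\hat\theta-\mu_t=h_t-u_t$. Let $W^-,b^-$ be the values before the update, and let $G=b^--W^-\hat\theta$. Optimality of $\hat\theta$ gives $\|G\|\le R$ and $\langle G,g\rangle=R\|g\|$. Also $G=W^-u_t+(b^--W^-\theta^\star)$, where the last vector has norm at most $R/3$. Hence

$$-\tfrac R3(2+\|g\|)\le\langle G,u_t\rangle\le2R-R\|g\|.$$

It follows that $\|g\|\le4$, $\|u_t\|\le6$ and $\|\hat\theta\|\le7$. Consequently $\|jz_t-G\|\le8\le R/3$, and

$$\|z_t\|\le8\sqrt{\Lambda/j}.\tag{10}$$

In particular check (i) passes, so $\tilde z_t=z_t+\nu_t$. Using $j\langle z_t,g\rangle\ge\frac23R\|g\|$ and $j\|e_t\|\le R/3$, we obtain

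$$\langle z_t,h_t\rangle=\pi_t+\langle e_t,h_t-g\rangle+\langle z_t,g\rangle\ge\pi_t+\langle e_t,h_t\rangle.\tag{11}$$

**Step 3: the server.** Suppose $\|h_t\|\le2$ for all $t\le t_0$, and put $X=\gamma\sum_{t\le t_0}\pi_t$. Expand $\|h_{t+1}\|^2=\|h_t-\gamma\tilde z_t\|^2$ and sum over $t$. Since $\|\tilde z_t\|^2=d/a^2$, (9) and (11) give

$$\|h_{t_0+1}\|^2+2X\le2+2\gamma\Big|\sum_{t\le t_0}\langle e_t,h_t\rangle\Big|.\tag{12}$$

For $I=[s,t)$ with $t\le t_0$, let $S_I=\gamma\sum_{r\in I}\sqrt{\pi_r}$. By (9),

$$\|h_t-h_s\|\le\min\{4,\ S_I+\sqrt{|I|/T}\}\le2\sqrt{S_I}+\sqrt{|I|/T}.$$

Over any family of disjoint intervals, these increments therefore have $\ell_2$-norm at most $2\sqrt S+1$, where $S=\gamma\sum_{t\le t_0}\sqrt{\pi_t}\le\sqrt{\gamma TX}$.

Let $J$ range over the dyadic intervals $\{i2^r+1,\dots,(i+1)2^r\}$ with $r\ge1$, and let $J^+$ be the right half of $J$. The binary expansion of $t-1$ gives $h_t=h_1+\sum_{J:\,t\in J^+}(h_{\min J^+}-h_{\min J})$. Thus

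$$\sum_{t\le t_0}\langle e_t,h_t\rangle=\Big\langle\sum_{t\le t_0}e_t,h_1\Big\rangle+\sum_{J:\,\min J^+\le t_0}\Big\langle\sum_{t\in J^+,\,t\le t_0}e_t,\ h_{\min J^+}-h_{\min J}\Big\rangle .$$

The first term is at most $4\sqrt{T\Lambda}$ in absolute value. By (9) and Cauchy–Schwarz, the intervals of any one length contribute at most $4\sqrt{T\Lambda}(2\sqrt S+1)$. There are at most $\lceil\log_2T\rceil$ lengths, so the whole expression has absolute value at most $\sqrt T\Lambda^{3/2}(1+\sqrt S)$.

The hypothesis $T\le d^5/\epsilon^2$ gives $\gamma T\le d^2$, and hence $\sqrt S\le\sqrt d\,X^{1/4}$. Also $2\gamma\sqrt T\Lambda^{3/2}\le1/(64\sqrt d)$. Substituting in (12),

$$\|h_{t_0+1}\|^2+2X\le2+(1+X^{1/4})/64\le3+X .$$

So $\|h_{t_0+1}\|\le2$ and $X\le3$. By induction, Step 2 applies to every round and $\sum_{t\le T}\pi_t\le3/\gamma$.

By (10), each user has $a^2\sum\|z_t\|^2\le64a^2\Lambda(1+\log T)\le\epsilon^2/(64\Lambda)$. Lemma 3.2 therefore transfers these conclusions to the real run.

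**Step 4: regret.** Let $M=I/T+W$ and $c=\kappa j$, and let $x^\star$ be the best action in $D_t$. First-order optimality of $p$ gives

$$\langle x^\star,\hat\theta\rangle+c\|x^\star\|^2_{M^{-1}}\le\mathbb E_p\big[\langle x,\hat\theta\rangle+c\|x\|^2_{M^{-1}}\big].$$

Every $x$ satisfies $|\langle x,u_t\rangle|\le c\|x\|^2_{M^{-1}}+\|u_t\|_M^2/(4c)$. Hence

$$\mathbb E_p\langle x^\star-x,\theta^\star\rangle\le2\kappa j\,\mathbb E_p\|x\|^2_{M^{-1}}+\frac{\pi_t+36/T}{2\kappa}.$$

For a user with $m_i$ visits, the first terms sum to at most $2\kappa m_id\log(1+T^2)\le\kappa m_id\Lambda$, by Lemma D.1(a). The sum over all rounds is thus at most

$$\kappa dT\Lambda+\frac2{\gamma\kappa}=3\sqrt{dT\Lambda/\gamma}=O\big((dT)^{3/4}\Lambda^{3/2}/\sqrt\epsilon\big).$$

The failure events contribute $O(1)$ to the expectation. □

## C Proofs of section 5

*Proof of Theorem 5.1.* Assume that $JN\le n$, and that either $N\le k/(500\epsilon^2)$ or $J=N=1$. We choose $J$ and $N$ in Step 6. Set

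$$K=1200,\qquad c_1=\frac1{4K},\qquad\Delta=\min\Big\{\frac1{32}\sqrt{\frac km},\ \frac1{8K^2\sqrt{Jk}}\Big\}.$$

Write $b_{>\ell}=(b_r)_{r>\ell}$, $W_\ell=(\zeta_\ell,b_{>\ell})$ and $H_\ell=(\sigma_r,o_r)_{r\le\ell}$. By induction and rotation invariance, $W_\ell$ is standard Gaussian and independent of $H_\ell$, and the $o_\ell$ are independent standard Gaussians.

**Step 1: validity.** Let $B$ have rows $b_r$. Each of $\|B\|_{op}/\sqrt k$, $\|\psi\|/\sqrt{Jk}$ and $\max_\ell\|O_\ell\|/\sqrt{Jk}$ has mean at most 2. This follows from the bound $\mathbb E\|B\|_{op}\le\sqrt J+\sqrt k$, a second moment, and Doob's inequality, respectively. So the event $\mathcal V$ that all three are at most $K$ has probability at least $1-1/200$. On $\mathcal V$, we have $\|x_\ell(u)\|\le1/2$ and $\|\theta^\star\|\le1$.

To define the process outside $\mathcal V$, use the features $c_1(u,0,0)$ in any phase where some feature would leave the unit ball. Give the rewards mean $f(\Delta\langle u,\zeta_\ell\rangle)$, where $f$ clips to $[-\frac12,\frac12]$. On $\mathcal V$ this agrees with (2). In all cases, the decision set of phase $\ell$ is a function of $(H_\ell,b_{>\ell})$, and the reward law of each $u$ depends only on $\zeta_\ell$.

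**Step 2: one user reveals $O(\epsilon^2)$ nats.** This step uses standard arguments (Duchi et al., 2013; Feldman et al., 2021) and is skipped if $J=N=1$.

Fix the transcript before a user's session. Let $P_r$ be the law of the session's transcript given her record $r$, and let $P_0$ be that law for a fixed reference record. Define $P'_r=\min\{P_r,e^\epsilon P_0\}+\alpha_rP_0$, where $\alpha_r$ restores total mass one. Privacy gives $\alpha_r\le\delta$, so $P'_r$ is within $\delta$ of $P_r$ in total variation.

The density $\phi=dP'_r/dP_0$ satisfies $\phi\le e^\epsilon+\delta$ and $\mathbb E_0(e^{-\epsilon}-\phi)_+\le\delta$. Therefore

$$KL(P'_r\|P_0)\le\mathbb E_0(\phi-1)^2\le(e^\epsilon-1+\delta)^2+2\epsilon^2+2\delta\le13\epsilon^2.\tag{13}$$

After each session, replace its transcript by a maximally coupled draw from $P'_r$, and let later users read the replacement. The modified process differs from the original with probability at most $JN\delta\le1/2000$. We analyze the modified process.

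Since $P_0$ depends only on the preceding transcript, (13) bounds conditional mutual information. Given that transcript and any instance variables, a session reveals at most $13\epsilon^2$ nats about the remaining instance variables.

**Step 3: useful information is consumed.** Let $\Pi_\ell$ be the transcript after phase $\ell$. Put $I_\ell=I(W_\ell;\Pi_\ell,H_\ell)$, so that $I_0=0$. Fix $\ell\ge1$ and write

$$Y=(\Pi_{\ell-1},H_{\ell-1}),\qquad U_\ell=I(s_\ell;Y\mid b_{>\ell},\sigma_\ell).$$

The pair $(\sigma_\ell,g_\ell)$ is independent of $(Y,W_{\ell-1})$. The vectors $s^\pm=(\zeta_{\ell-1}\pm b_\ell)/\sqrt2$ are independent of each other and of $b_{>\ell}$. Mutual information is superadditive over independent variables, so

$$I_{\ell-1}\ge I(b_{>\ell};Y)+I(s^+;Y\mid b_{>\ell})+I(s^-;Y\mid b_{>\ell})=I(b_{>\ell};Y)+2U_\ell.\tag{14}$$

Next, $\zeta_\ell,o_\ell,\sigma_\ell,b_{>\ell}$ are mutually independent, and $(\zeta_\ell,o_\ell)$ is an orthogonal transform of $(s_\ell,g_\ell)$. Hence

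$$I(W_\ell;Y,\sigma_\ell,o_\ell)\le I(\zeta_\ell,o_\ell,b_{>\ell};Y\mid\sigma_\ell)=I(b_{>\ell};Y)+U_\ell,\tag{15}$$

$$I(\zeta_\ell;Y,\sigma_\ell,o_\ell,b_{>\ell})\le I(\zeta_\ell,o_\ell;Y\mid b_{>\ell},\sigma_\ell)=U_\ell.\tag{16}$$

Combining (13), (14) and (15) gives $I_\ell\le I_{\ell-1}-U_\ell+13N\epsilon^2$. Since $I_J\ge0$, it follows that $\sum_\ell U_\ell\le13JN\epsilon^2$.

Give each user of phase $\ell$, on arrival, the transcript together with $(H_\ell,b_{>\ell})$. By (13) and (16), her information about $\zeta_\ell$ is at most $U_\ell+13N\epsilon^2$. Its average over the $JN$ users is at most $26N\epsilon^2\le k/16$. If $J=N=1$, it is zero.

**Step 4: her own rewards add little.** Fix a user, and write $\zeta$ for the vector of her phase. Let $\mathbb E_t$ condition on all she knows just before reward $y_t$, including her action $u_t$. Put $X_t=\Delta\langle u_t,\zeta\rangle$ and $v_t=\operatorname{Var}_tf(X_t)$.

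Bounding KL divergence by $\chi^2$ divergence and using $|f|\le1/2$, the reward gives her at most $2\mathbb Ev_t$ nats about $\zeta$. Let $d_t$ be the change it causes in her posterior mean of $\zeta$. Because $f$ is nondecreasing and 1-Lipschitz,

$$v_t\le\operatorname{Cov}_t(X_t,f(X_t))=\operatorname{Cov}_t(X_t,y_t)=\Delta\,\mathbb E_t[\langle u_t,d_t\rangle y_t]\le\Delta\sqrt{\mathbb E_t\|d_t\|^2}.$$

The posterior mean is a martingale, so $\sum_t\mathbb E\|d_t\|^2\le\mathbb E\|\zeta\|^2=k$. By Cauchy–Schwarz, her $m$ rewards give at most $2\Delta\sqrt{mk}\le k/16$ nats. Her coins and her own messages add nothing. Together with Step 3, this shows that the average of $I(\zeta;u_t)$ over the $JNm$ rounds is at most $k/8$.

**Step 5: regret.** On $\mathcal V$, the regret of round $t$ is $\Delta G_t$, where

$$G_t=\|\zeta\|_1/\sqrt k-\langle u_t,\zeta\rangle\in[0,2\|\zeta\|].$$

By Lemma D.1(d) and Jensen's inequality, the average of $\mathbb EG_t$ is at least $\sqrt{2k/\pi}-\sqrt k/2\ge0.29\sqrt k$.

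The event that $\mathcal V$ fails or the two processes differ has probability at most $0.01$. By Cauchy–Schwarz it contributes at most $0.2\sqrt k$ to each $\mathbb EG_t$. So on some instance in $\mathcal V$, the original algorithm has expected regret at least

$$0.09\,\Delta\sqrt k\,JNm\ \ge\ c\min\big\{k\sqrt{JNT},\ T/\sqrt J\big\}.\tag{17}$$

**Step 6: parameters.** If $k<500\epsilon^2$, then $d$ and $1/\epsilon$ are bounded by constants, and $J=N=1$ proves the theorem.

Otherwise take $N=\min\{n,\lfloor k/(500\epsilon^2)\rfloor\}$. If $N=n$ or $T<k^2N$, take $J=1$. Then (17) is at least $c\min\{k\sqrt{nT},T\}$.

In the remaining case $N\asymp d/\epsilon^2$, and we take

$$J=\Big\lfloor\min\Big\{k,\ \frac nN,\ \sqrt{\frac T{k^2N}}\Big\}\Big\rfloor\ge1 .$$

The minimum in (17) is then $k\sqrt{JNT}$. According to which term defines $J$, this has order $d^2\sqrt T/\epsilon$, $d\sqrt{nT}$ or $(dT)^{3/4}/\sqrt\epsilon$. Each is at least $\mathcal R$. □

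## D Technical results

**Lemma D.1.** *(Standard inequalities)*

*(a) (Elliptical potential) If $0\prec M_0\preceq\dots\preceq M_m$, then $\sum_j\operatorname{tr}(M_j^{-1}(M_j-M_{j-1}))\le\log(\det M_m/\det M_0)$.*

*(b) (Pinelis, 1994) If $d_j$ are martingale differences in $\mathbb R^d$ and $\|d_j\|\le c_j$ for constants $c_j$, then $P[\|\sum_jd_j\|\ge x]\le2\exp(-x^2/(2\sum_jc_j^2))$.*

*(c) (Dual Hardy inequality) $\sum_{s\ge1}(\sum_{j\ge s}c_j/j)^2\le4\sum_jc_j^2$.*

*(d) (Russo & Zou, 2016) If $\zeta\sim N(0,I)$ and $u$ is a random unit vector taking finitely many values, then $\mathbb E\langle u,\zeta\rangle\le\sqrt{2I(\zeta;u)}$.*

**Lemma D.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $I\preceq M_1\preceq\dots\preceq M_{T+1}\preceq2T^3I$ be predictable. Let $f_1,\dots,f_T$ be adapted random homogeneous polynomials on $\mathbb R^d$ of a common degree $r\in\{1,2\}$, bounded by $T^{10}$ on the unit sphere. Suppose that $f_s(v)$ is conditionally $2\|v\|^r_{M_s}$-subgaussian for each fixed $v$. Then, with probability at least $1-T^{-10}$, for all $t$ and $v$,*

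$$\Big|\sum_{s<t}f_s(v)\Big|\le C_1\sqrt{dT\Lambda}\,\|v\|^r_{M_t}.$$

*Proof.* Take a $T^{-11}$-net of the unit sphere with at most $(3T^{11})^d$ points. For a net point $v$, a time $t$ and a power of two $z\in[1,4T^3]$, the sum $\sum_{s<t}f_s(v)\mathbf 1\{\|v\|^r_{M_s}\le z\}$ is $2z\sqrt T$-subgaussian. By a union bound, with the stated probability all these sums have absolute value at most $Cz\sqrt{dT\Lambda}$.

Choose $z$ with $\|v\|^r_{M_t}\le z<2\|v\|^r_{M_t}$. By monotonicity all the indicators equal 1, which proves the claim on the net. Moving from a unit vector to its nearest net point changes the sum by at most 2 and changes $\|v\|^r_{M_t}$ by at most 1. Since $\|v\|^r_{M_t}\ge1$, enlarging the constant covers the whole sphere. Homogeneity covers all $v$. □
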